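# Sharp error bounds for inhomogeneous boundary perturbations of random walks in the quarter plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-neighbour random walk in the quarter plane is studied. Its rates are homogeneous in the interior and may vary arbitrarily along the axes, subject to uniform non-degeneracy conditions. Let $\varepsilon$ be the size of the interior drift. For recurrent walks it is shown that changing the rates at one boundary state by $\Delta$ changes the ratio of two stationary weights, both at distance at least $r$ from that state, by a relative amount $O(\Delta(\varepsilon+1/r))$.

Next, two such walks are assumed to satisfy stability conditions with a margin and a condition that excludes trapping at the corner. If their boundary rates differ by $\Delta(x)$, their stationary distributions are within $C\varepsilon\sum_x e^{-c\varepsilon|x|}\Delta(x)$ in an exponentially weighted total variation norm. No bounds on bias terms are needed. The constants depend only on the margins in the assumptions, and not on the load.

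Under the same conditions, the stationary distribution of a walk with independent, identically distributed rates on each axis is within expected distance $O(\sqrt\varepsilon)$ of that of a homogeneous walk. Examples show that all these orders are optimal.

## 1 Introduction

This paper concerns the stationary performance
$$\mathcal F=\sum_{y\in S}\pi(y)F(y)$$
of a continuous-time random walk $R$ on $S=\{0,1,\dots\}^2$, where $\pi$ is the stationary distribution and $F$ is a reward function. A common way to approximate $\mathcal F$ is to change the rates on the axes until the stationary distribution $\bar\pi$ of the perturbed walk $\bar R$ is explicit. Bai and Goseling [1] showed that many sums of geometric terms become available as $\bar\pi$ once the new rates may depend on the state. This raises the question of how much an inhomogeneous change of the boundary rates can alter the performance.

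The Markov reward approach of van Dijk [18] bounds $|\bar{\mathcal F}-\mathcal F|$ by a sum over the perturbed states. Each term is the product of a stationary probability, a change of rate and a bias term. In [1], bounds on the bias terms are assumed to be given. They can be sought by linear programming [6, 10], but the program used in [1] for the mean queue length is infeasible at loads above $0.4$. Geometric and quadratic bounds were later obtained in [2] for component-wise homogeneous walks with negative drift. These results do not determine how the error depends on the load, and they do not compare two arbitrary inhomogeneous walks.

There are also perturbation bounds for general Markov chains. Entrywise bounds of the type of O'Cinneide [14] charge each perturbed state $x$ a relative error of order $\Delta(x)$, the change of its rates. For a walk with drift of size $\varepsilon$, about $1/\varepsilon$ boundary states matter, so such bounds deteriorate in heavy traffic. Thiede, Van Koten and Weare [17] express sharp sensitivities through hitting probabilities, which remain to be estimated.

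Oscillating boundary behaviour has been studied for diffusions. Periodic oblique boundary conditions are homogenized in [7, 15], and random boundary data in [9]. For a walk with random boundary rates, the direction of reflection itself is random.

The contributions of this paper are the following. They concern nearest-neighbour walks with common interior rates that satisfy the non-degeneracy conditions (A1)–(A3) of Section 2.

- For recurrent walks that differ at finitely many boundary states, a perturbed state $x$ contributes at most $C\Delta(x)(\varepsilon+1/(1+r))$ to the logarithm of a ratio of stationary weights at distance $r$ or more (Theorem 3.1). No regularity of the rates along the axes is assumed, and zero drift is allowed.

- If both walks also satisfy the stability and corner conditions (B1) and (B2), then
$$|\bar{\mathcal F}-\mathcal F|\le C\varepsilon\sum_x e^{-c\varepsilon|x|}\Delta(x)\qquad\text{whenever }|F(y)|\le e^{c\varepsilon|y|}$$
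(Theorem 4.1). The perturbation may have infinite support. This gains a factor $\varepsilon$ over the entrywise bound and involves neither bias terms nor stationary probabilities.

- Under the same conditions, independent and identically distributed boundary rates can be replaced by homogeneous ones at an expected cost $O(\sqrt\varepsilon)$ (Theorem 5.1).

The proof starts from the flux balance behind the construction in [1]. The stationary distribution and its stream function are combined into an almost holomorphic function. The quotient of two such functions is almost real wherever the boundary rates agree, however irregular these rates are. For reflected Brownian motion, an exact relation between the stationary density and a holomorphic function is due to Harrison, Landau and Shepp [11]. It was extended to measurable reflection angles by Burdzy, Chen, Marshall and Ramanan [5]. On the lattice this relation has an error of order one next to the axes, which is where the perturbation acts. The main work is to control that error.

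Section 2 describes the model. Section 3 bounds the relative error and Section 4 the error in the performance. Section 5 treats random rates. Section 6 gives examples and proves that the bounds are of optimal order.

## 2 Model and problem formulation

As in [1], $S$ is divided into the horizontal axis $S_1$, the vertical axis $S_2$, the origin $S_3$ and the interior $S_4$. Put $\partial=S_1\cup S_2\cup S_3$. Let $|\cdot|$ be the maximum norm, and define
$$B(x,r)=\{y\in S:|y-x|\le r\},\qquad d(y)=1+\min(y_1,y_2).$$

The walk jumps from $x$ to $x+e\in S$ at rate $q_e(x)$, where $e\in\{-1,0,1\}^2\setminus\{0\}$. Time is scaled so that $\sum_eq_e(x)\le1$. In the interior, $q_e(x)=q_e$. The generator is $L$, and the drift at $x$ is $m(x)=\sum_e e\,q_e(x)$. The interior drift is $m=(m_1,m_2)$, and
$$\varepsilon=|m|\le1 .$$

Fix $\delta\in(0,1)$, the interior rates, and a set $\mathcal E$ of transitions. Let $\mathcal R$ be the class of walks with these interior rates that satisfy the following conditions.

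**(A1)** The steps $e$ with $q_e\ge\delta$ generate $\mathbb Z^2$ as a semigroup.

**(A2)** $m_2(x)\ge\delta$ on $S_1$ and $m_1(x)\ge\delta$ on $S_2$.

**(A3)** The transitions in $\mathcal E$ have rate at least $\delta$. If $|x-y|=1$, then $y$ can be reached from $x$ by at most $1/\delta$ of them.

Fix also a vector $v$ with $|v|\le1$. For $\varepsilon>0$, let $\mathcal R_s$ consist of the walks in $\mathcal R$ that satisfy two further conditions.

**(B1)** $\min(m_1,m_2)\le-\delta\varepsilon$, and
$$m_1m_2(x)-m_2m_1(x)\le-\delta\varepsilon\ \text{ on }S_1,\qquad m_2m_1(x)-m_1m_2(x)\le-\delta\varepsilon\ \text{ on }S_2 .$$

**(B2)** If $\varepsilon<\delta$, then $v\cdot m(x)\ge\delta$ for all $x\in\partial$.

Condition (B1) imposes the inequalities of the classical ergodicity criterion [8] at each boundary state, with a margin. Condition (B2) is a state-wise form of the completely-$\mathcal S$ condition for reflected Brownian motion [16]. Each condition on the boundary rates is convex and concerns one state at a time. Hence both classes are closed under convex combinations with state-dependent weights.

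Positive constants $c,C$ depend only on $\delta$ and may change from line to line. The same convention applies to the words "large" and "small", and $f\asymp g$ means $cg\le f\le Cg$. Radii are rounded to integers where needed. The oscillation of a function is its supremum minus its infimum.

A function $h$ is *harmonic* at $y$ if $Lh(y)=0$. A function $u$ is *balanced* at $y$ if
$$\sum_e u(y-e)q_e(y-e)=u(y)\sum_eq_e(y).$$
An *invariant measure* is a positive function that is balanced everywhere. Two elementary facts will be used often.

- A function that is balanced on a finite set $D$ equals its inflow from outside $D$ multiplied by the Green function of $D$. It is therefore non-negative on $D$ if it is non-negative at the outside neighbours of $D$. This is the *comparison principle*.
- By (A3), the values at neighbouring states of a non-negative function are comparable if it is balanced, or harmonic, within distance $2/\delta$ of them.

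For $R,\bar R\in\mathcal R$, put
$$\Delta(x)=\sum_e|\bar q_e(x)-q_e(x)|,\qquad x\in\partial .$$
Three problems are treated in turn.

1. Bound $\bar\pi/\pi$ in terms of $\Delta$.
2. Bound $|\bar{\mathcal F}-\mathcal F|$ in terms of $\Delta$, with the correct dependence on $\varepsilon$.
3. Determine how well homogeneous boundary rates can imitate random ones.

## 3 Relative error of an inhomogeneous perturbation

**Theorem 3.1.** *Let $R,\bar R\in\mathcal R$ be recurrent and differ at finitely many states. Let $\pi,\bar\pi$ be invariant measures for them. Then for all $y,z\in S$,*
$$\left|\log\frac{\bar\pi(y)}{\pi(y)}-\log\frac{\bar\pi(z)}{\pi(z)}\right|\le C\sum_{x\in\partial}\Delta(x)\left(\varepsilon+\frac1{1+|x-y|}+\frac1{1+|x-z|}\right).$$

Subsection 3.1 shows that ratios of balanced functions are Hölder continuous with some small exponent. The complex potential of Subsection 3.2 is then used to obtain the sharp decay. Throughout, $\pi$ is an invariant measure of $R\in\mathcal R$.

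### 3.1 Local estimates

The *free walk* is the walk on $\mathbb Z^2$ with rates $q_e$, and the *reversed free walk* has rates $q_{-e}$. Where $d(y)\ge3$, being balanced means being harmonic for the reversed free walk. Both free walks have the following property.

**(T)** Let $A\ge1$, and let $\gamma:[0,1]\to\mathbb R^2$ be $A$-Lipschitz with $\gamma(0)=0$. For $r_0(A,\delta)\le r\le1/\varepsilon$,
$$\mathbb P\Big(\sup_{t\le1}|X_{r^2t}-X_0-r\gamma(t)|\le r/A\Big)\ge c(A,\delta)>0 .$$

This follows from Donsker's theorem and the full support of Wiener measure. The bound is uniform because $\gamma$ and $rm$ range over compact sets, and by (A1) the covariance ranges over a compact set of positive definite matrices.

Below, $\nabla^k$ denotes any lattice difference of order $k$.

**Lemma 3.2.** *Let $4\le r\le1/\varepsilon$, and let $u$ be harmonic for one of the free walks on the square of radius $r$ around $y$. If $|u|\le M$ there, then $|\nabla^ku(y)|\le CMr^{-k}$ for $k=1,2$.*

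*Proof.* We may take $r$ large. Let $q_e\ge\delta$. Start free walks $X$ and $X'$ at $y$ and $y+e$, with independent clocks for the step $e$ and common clocks for the other steps. Then $X'-X=Ke$, where $K$ is a symmetric simple walk started at $1$.

Let $T$ be the time at which $K$ hits $0$ or $\lfloor r/4\rfloor$. Then $\mathbb ET\le Cr$ and $\mathbb P(K_T\ne0)\le C/r$. By Doob's inequality, the martingale part of $X$ exceeds $r/8$ before $T$ with probability at most $C/r$. Its drift part does so with probability at most $\mathbb P(\varepsilon T>r/8)\le C\varepsilon\le C/r$.

The walks thus meet inside the square with probability at least $1-C/r$, and optional stopping gives $|u(y+e)-u(y)|\le CM/r$. By (A1), this proves the case $k=1$. Applying it to $\nabla u$ gives the case $k=2$. The reversed walk is treated in the same way. ∎

**Lemma 3.3.** *Start $R$ at $y$, where $y_2<s\le4/\varepsilon$. Let $T$ be the first time it reaches height $s$ or the line $y_1=0$, and let $\ell$ be the time spent in $S_1$ before $T$. Then*
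$$\mathbb E\ell\le Cs,\qquad \mathbb ET\le Cs^2,\qquad \mathbb E\sup_{t\le T}|X_t-y|\le Cs .$$

*Proof.* Above level $0$, the height is a birth-death process whose rates are at least $\delta$ and differ by at most $\varepsilon$. It leaves level $0$ at rate at least $\delta$. By the gambler's ruin formula, each level is entered at most $Cs$ times on average before $T$. This gives the first two bounds. The martingale part of $X$ has second moment at most $C\,\mathbb ET$, and the drift part is at most $\varepsilon T+\ell$. This gives the third. ∎

The next proof is the classical planar crossing argument for the Harnack inequality.

**Lemma 3.4.** *Let $r\le1/\varepsilon$ be large, and let $h\ge0$ be harmonic on $B(x,20r)$. Then $h(y)\le Ch(y')$ for $y,y'\in B(x,r)$.*

*Proof.* Put $w^*=x+(10r,10r)$. Run the walk from $y'$ until it is at distance at least $r$ from the origin. Apply Lemma 3.3, or its mirror image, with $s=\eta r$ and $\eta$ small. With probability at least $1/2$, the walk then gets to distance $\eta r$ from both axes while moving less than $r/2$. By (T), it next reaches $B(w^*,r/10)$ along a straight line with probability at least $c$. Hence $h(y')\ge ch(w)$ for some $w\in B(w^*,r/10)$.

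By the maximum principle and irreducibility, there is a path $P$ of neighbouring states from $y$ to the complement of $B(x,15r)$ on which $h\ge h(y)$. Put $a_i=x_i-10r$ if $x_i\ge11r$, and $a_i=-r$ otherwise. Let $\Gamma$ be the part of the perimeter of $[a_1,w_1^*]\times[a_2,w_2^*]$ that lies in the quadrant.

If $\Gamma$ is closed, then by (T) the walk from $w$ makes a loop around $B(x,r)$ near $\Gamma$, without touching the axes, with probability at least $c$. Such a loop crosses $P$.

Otherwise $\Gamma$ is an arc that meets the axes perpendicularly at its two ends. By (T), the walk from $w$ follows $\Gamma$ within distance $r/5$ until it hits an axis, with probability at least $c$ for each of the two directions. Two such trajectories in opposite directions together separate the ends of $P$. So for one of the directions, every such trajectory crosses $P$.

In both cases the walk comes within distance $1$ of $P$, before leaving $B(x,14r)$, with probability at least $c$. Thus $h(w)\ge ch(y)$. ∎

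Away from the axes, the same proof applies to the reversed free walk. Chaining it along a segment, and using (A3) for short steps, gives
$$\pi(y)\le C_A\,\pi(y')\qquad\text{if }|y-y'|\le A\min\{d(y),d(y'),1/\varepsilon\}.\tag{1}$$

Near the axes, $\pi$ itself may vary strongly, but ratios of balanced functions do not. Deducing this from the Green function is an idea of Bauman [3].

**Lemma 3.5.** *Let $x\in\partial$ and let $r\le1/\varepsilon$ be large.*

*(a) If $u\ge0$ on $B(x,3r+1)$ and $u$ is balanced on $B(x,3r)$, then $\max_{B(x,r)}u/\pi\le C\min_{B(x,r)}u/\pi$.*

*(b) There is $\kappa=\kappa(\delta)\in(0,1/2]$ such that, for $1\le s\le N\le1/\varepsilon$ and any $u$ balanced on $B(x,N)$,*
$$\operatorname{osc}_{B(x,s)}u/\pi\le C(s/N)^\kappa\operatorname{osc}_{B(x,N)}u/\pi .$$

*(c) If $x\in S_1$ and $x_1>4r$, then with $x^+=x+(0,r)$,*
$$\pi(B(x,r))\le Cr^2\pi(x^+),\qquad \pi(B(x,r)\cap S_1)\le Cr\,\pi(x^+).$$

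*Proof.* Let $G$ be the Green function of $R$ killed on leaving $B(x,3r)$. Let $\hat u$ equal $u$ on $B(x,2r)$, vanish outside $B(x,3r)$, and be balanced in between. By comparison, $0\le\hat u\le u$.

Let $\nu(z)$ be the outflow minus the inflow of $\hat u$ at $z\in B(x,3r)$. It vanishes off the sphere $|z-x|=2r$. On the sphere it equals the inflow of $u-\hat u$, so $\nu\ge0$. Also $\hat u=\nu G$.

The sphere is connected because $x\in\partial$. For $y\in B(x,r)$, the function $G(\cdot,y)$ is harmonic within distance $r/2$ of the sphere. Lemma 3.4, chained along the sphere, gives
$$u(y)\asymp\nu(S)\,G(z_0,y),\qquad y\in B(x,r),\quad z_0=x+(2r,2r).\tag{2}$$
Dividing by the same relation for $\pi$ proves (a).

For (b), apply (a) to $u-\pi\min_{B(x,4r)}(u/\pi)$ and to $\pi\max_{B(x,4r)}(u/\pi)-u$. The oscillation on $B(x,r)$ is then at most $1-c$ times that on $B(x,4r)$. Now iterate.

For (c), take $u=\pi$ in (2). By (T), the sum of $G(z_0,y)$ over $y\in B(x,r)$ with $y_2\ge r/2$ is at least $cr^2$. Together with (1), this gives $\nu(S)\le C\pi(x^+)$. By Lemma 3.3, $G(z_0,\cdot)$ has total mass at most $Cr^2$ and mass at most $Cr$ on $S_1$. ∎

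### 3.2 The complex potential

Let each transition $y\to y+e$ carry the flow $\pi(y)q_e(y)$. Route diagonal transitions first horizontally and then vertically. Let $J_i(n)$ be the resulting net flow from $n$ to $n+e_i$, where $e_1,e_2$ are the unit vectors. The net flow out of a rectangle vanishes, so we may define
$$\psi(n)=\sum_{k=0}^{n_2}J_1(n_1,k)=-\sum_{k=0}^{n_1}J_2(k,n_2).\tag{3}$$
Then $\psi(n)-\psi(n-e_2)=J_1(n)$ and $\psi(n)-\psi(n-e_1)=-J_2(n)$.

Let $(\sigma_{ij})=\sum_eq_e\,ee^{\mathsf T}$. For $d(n)\ge3$,
$$J_1(n)=\sum_j\big(q_{1,j}\pi(n)-q_{-1,j}\pi(n+e_1)\big)=m_1\pi-\tfrac12\sigma_{11}\nabla_1\pi+E_1,$$
$$J_2(n)=\sum_i\big(q_{i,1}\pi(n-ie_1)-q_{i,-1}\pi(n+e_2-ie_1)\big)=m_2\pi-\sigma_{12}\nabla_1\pi-\tfrac12\sigma_{22}\nabla_2\pi+E_2 .$$
Here $|E_i|\le C(\varepsilon|\nabla\pi|+|\nabla^2\pi|)$, with the differences taken at states near $n$.

Let $\tau$ be the root of $\sigma_{11}+2\sigma_{12}\tau+\sigma_{22}\tau^2=0$ in the upper half-plane. By (A1), $\operatorname{Im}\tau\ge c$ and $|\tau|\le C$. Define
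$$\Phi=\psi+\tfrac12\tau\sigma_{22}\,\pi,\qquad D=\partial_2-\tau\partial_1 .$$
Cut each lattice square into two triangles and extend $\Phi$ linearly on each of them. In the complex coordinate $z=y_1+\tau y_2$, the operator $D$ equals $-2i\operatorname{Im}\tau\cdot\partial/\partial\bar z$. By the choice of $\tau$, the first differences of $\pi$ cancel in $D\Phi$. Thus, away from the axes,
$$D\Phi=(m_1+\tau m_2)\pi+O(\varepsilon|\nabla\pi|+|\nabla^2\pi|).\tag{4}$$

These definitions are linear in $\pi$. If $u$ is only balanced on $B(y,4d(y))$, define $\psi_u$ and $\Phi_u$ near $y$ by the sum in (3) that runs to the axis nearest to $y$. The identities above remain valid there.

**Lemma 3.6.** *Let $d=d(y)\le1/\varepsilon$. Let $u$ be balanced on $B(y,4d)$, with $|u|\le M\pi$ there. Then, within distance $1$ of $y$,*
$$|\Phi_u|\le CM\pi(y),\qquad |D\Phi_u|\le CM(\varepsilon+d^{-2})\pi(y).$$

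*Proof.* If $d$ is bounded, (3) has a bounded number of terms and both claims are immediate. For large $d$, the second claim follows from (4), Lemma 3.2 and (1).

For the first claim, suppose $y_2\le y_1$. Put $s=\lfloor d/10\rfloor$ and $B=B((y_1,0),s+2)$. Average $\psi_u(n_1,s)$ with the weights $(s-|n_1-y_1|)_+/s^2$. Above row $0$, the flow $J_1$ is $m_1u$ plus a constant multiple of $\nabla_1u$. Summation by parts therefore bounds the average by
$$CM\big(s^{-1}\pi(B\cap S_1)+(\varepsilon s^{-1}+s^{-2})\pi(B)\big).$$
This is at most $CM\pi(y)$, by Lemma 3.5(c) and (1).

On the rectangle $|n_1-y_1|\le s$, $s\le n_2\le y_2+1$, Lemma 3.2 and (1) give $|\nabla\psi_u|\le CM\pi(y)/d$. So near $y$, $\psi_u$ differs from the average by at most $CM\pi(y)$.

If $y_1<y_2$, use the second sum in (3). The only new terms are differences perpendicular to the axis. They telescope to values of $u$ next to the axis and at distance $s$ from it, whose averages are again at most $CM\pi(y)$. ∎

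Since $\operatorname{Im}\Phi\asymp\pi$, the case $u=\pi$ shows that $|\Phi|\asymp\pi$.

Now let $\bar\pi$ be a second function, with potential $\bar\Phi$, and put
$$g=\bar\pi/\pi,\qquad H=\bar\Phi/\Phi .$$
For real $b$, we have $(g-b)\operatorname{Im}\Phi=\operatorname{Im}((H-b)\Phi)$ on $S$. Hence
$$|g-b|\le C|H-b|.\tag{5}$$
Conversely, suppose that Lemma 3.6 applies to $u=\bar\pi-g(y)\pi$. Since $H-g(y)=\Phi_u/\Phi$, we get, within distance $1$ of $y$,
$$|H-g(y)|\le CM,\qquad |DH|\le CM(\varepsilon+d(y)^{-2}).\tag{6}$$

The next lemma recovers $H$ from $DH$ and from its imaginary part on the axes.

**Lemma 3.7.** *Let $x\in\partial$, and let $H$ be Lipschitz on the part $|y-x|\le N$ of the real quadrant. Suppose that $|H-\lambda|\le M$ for $N/2\le|y-x|\le N$, where $\lambda$ is real. Then there is a real $b$ such that, for $y^0\in S_4$ with $|y^0-x|\le N/4$,*
$$|H(y^0)-b|\le CM\frac{|y^0-x|}N+C\int_{\rm axes}\frac{|\operatorname{Im}H|}{|y-y^0|}+C\iint\frac{|DH|}{|y-y^0|}.\tag{7}$$
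*Both integrals are restricted to $|y-x|\le N$.*

*Proof.* In the coordinate $z$, the quadrant is a convex wedge $W$. For some $p\in(1,C]$, the map $\varphi(z)=z^p$ takes $W$ onto the upper half-plane. Let $U$ be Lipschitz with compact support in the closed wedge, and put $f=\varphi'\,\partial U/\partial\bar z$. Then
$$U(z_0)=c_0\int_{\partial W}\frac{\operatorname{Im}U(z)\,\varphi'(z)\,dz}{\varphi(z)-\varphi(z_0)}-c_0\iint_W\left(\frac{f(z)}{\varphi(z)-\varphi(z_0)}+\frac{\overline{f(z)}}{\overline{\varphi(z)}-\varphi(z_0)}\right)$$
with an absolute constant $c_0>0$. This is the Cauchy–Pompeiu formula for the half-plane at $\varphi(z_0)$, plus the conjugate of that formula at $\overline{\varphi(z_0)}$. Moreover,
$$|\overline{\varphi(z)}-\varphi(z_0)|\ge|\varphi(z)-\varphi(z_0)|\ge\tfrac14|z-z_0|\max(|z|,|z_0|)^{p-1}.$$
The second inequality follows from $|1-te^{i\theta}|^2=(1-t)^2+4t\sin^2(\theta/2)$. So the kernels, including the factor $\varphi'(z)$, are $O(|z-z_0|^{-1})$, and their derivatives in $z_0$ are $O(|z-z_0|^{-2})$.

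Take $U=\chi(H-\lambda)$. Here the real cutoff $\chi$ equals $1$ for $|y-x|\le N/2$, vanishes for $|y-x|\ge N$, and has gradient $O(1/N)$. The part of the area integral in which $\chi$ is differentiated is real when $z_0$ is the boundary point $x$. Its derivative in $z_0$ is $O(M/N)$ within distance $N/4$ of $x$. Let $b$ be $\lambda$ plus its value at $x$. The remaining terms are bounded by the integrals in (7). ∎

### 3.3 Perturbation of a single state

Put $\zeta(s)=s^{-\kappa/2}+\varepsilon s$. Suppose that on a set of diameter at most $Cs$, where $s\ge2$,
$$|\operatorname{Im}H|\le CMs^{-\kappa}\ \text{ on the axes},\qquad |DH|\le CM(\varepsilon+s^{-\kappa}d^{\kappa-2}).\tag{8}$$
The integral of $1/|y-y^0|$ over this set is $O(s)$. Over its part on an axis, or in a unit strip parallel to an axis, the integral is $O(\log s)$. Also $\sum_dd^{\kappa-2}<\infty$. So the set contributes at most $CM\zeta(s)$ to (7). If its distance from $y^0$ is at least $r$, the same count gives $CM\zeta(s)s/r$.

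**Proposition 3.8.** *Let the recurrent walks $R,\bar R\in\mathcal R$ differ only at $x$. Normalize $g=\bar\pi/\pi$ by $g(x)=1$, and let $\omega(r)$ be the oscillation of $g$ on $\{y:|y-x|\ge r\}$. Then $g\asymp1$, and*
$$\omega(r)\le C\Delta(x)\Big(\varepsilon+\frac1{1+r}\Big),\qquad r\ge0 .$$

*Proof.* Write $\Delta=\Delta(x)$.

*Step 1: a priori bounds.* Let $G_x$ be the Green function killed at $x$, which is the same for both walks. By recurrence,
$$\pi(y)=\pi(x)\sum_eq_e(x)G_x(x+e,y),\qquad y\ne x,$$
and likewise for $\bar\pi$. By (A3), each $G_x(x+e,y)$ is at most $C$ times this sum. Hence $|g-1|\le C\Delta$. Exchanging the walks gives $g\ge c$.

Similarly, decompose at the last visit to $B(x,r)$, for an integer $r\ge1$. This shows that each value of $g$ outside $B(x,r)$ is an average of its values on the sphere $|y-x|=r$. So $\omega(r)$ is the oscillation of $g$ on that sphere.

*Step 2: pointwise bounds on $H$.* Let $t=|y-x|\le1/(2\varepsilon)$ be large, and let $d=d(y)$. We claim that (6) holds with
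$$M=C\,\omega(t/2)\,(d/t)^\kappa .\tag{9}$$

If $d\le t/100$, apply Lemma 3.5(b) at the boundary state nearest to $y$, with $N=t/4$. It bounds the oscillation of $g$ on $B(y,4d)$ by (9), as required.

If $d>t/100$, put $u=\bar\pi-g(y)\pi$ and $\Phi_u=\bar\Phi-g(y)\Phi$. Follow the sphere of radius $t$ from $y$ to the first state $y'$ with $d(y')\le t/100$. Within distance $t/300$ of this arc, (1) gives $\pi\asymp\pi(y)$, and so $|u|\le C\omega(t/2)\pi(y)$. Lemma 3.6 gives $|\Phi_u(y')|\le C\omega(t/2)\pi(y)$, and Lemma 3.2 gives $|\nabla\Phi_u|\le C\omega(t/2)\pi(y)/t$ along the arc. This bounds $\Phi_u$ near $y$. The bound on $D\Phi_u$ follows from (4) and Lemma 3.2, which proves the claim.

Thus (8) holds on the shell $2s\le|y-x|<4s$ with $M=\omega(s)$. At bounded distance from $x$, Step 1 and (3) give $|H-1|+|DH|\le C\Delta$.

*Step 3: an inequality across scales.* Let $\theta$ be small and $r_0$ large. Let $N\le\theta/\varepsilon$, and let $r$ be a power of $2$ with $r_0\le r\le\theta N$. Let $\lambda$ be a value of $g$ outside $B(x,N)$. By Step 2, Lemma 3.7 applies with $M=C\omega(N/4)\le C\omega(r)$.

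Use (7) and (5) at the interior states within distance $1$ of the sphere of radius $r$. For a boundary state $y$ on the sphere, Lemma 3.5(b) gives $|g(y)-g(y+(1,1))|\le Cr^{-\kappa}\omega(r/2)$. Summing over the shells, with $s$ running through the powers of $2$, we obtain
$$\omega(r)\le\frac{C\Delta}r+C\theta\,\omega(r)+C\sum_{s\le N}\min\Big(1,\frac sr\Big)\zeta(s)\,\omega(s).$$

Since $\omega$ is non-increasing, the terms with $s\ge r$ total at most $C(r_0^{-\kappa/2}+\theta)\omega(r)$. Fix $\theta$ and $r_0$ so that these terms and $C\theta\omega(r)$ can be absorbed on the left. Then
$$r\,\omega(r)\le C\Delta+C\sum_{s<r}\zeta(s)\,s\,\omega(s).$$
By Step 1, this also holds for $r<r_0$. Since $\sum_{s\le N}\zeta(s)\le C$, the discrete Gronwall inequality gives $r\omega(r)\le C\Delta$ for $r\le\theta^2/\varepsilon$. Monotonicity of $\omega$ and Step 1 cover all remaining $r$. ∎

*Proof of Theorem 3.1.* Change the rates one state at a time. The intermediate walks belong to $\mathcal R$. They are recurrent, since they are irreducible and agree with $R$ outside a finite set. Apply Proposition 3.8 to each change, with $r=\min(|x-y|,|x-z|)$, and add the logarithms. ∎

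The same argument improves the Hölder exponent. This will be needed in Section 5.

**Lemma 3.9.** *Let $x\in S_1$, and let $N\le\min(x_1/2,1/\varepsilon)$ be large. If $u>0$ is balanced on $B(x,N)$, then*
$$\operatorname{osc}_{B(x,s)}u/\pi\le C(s/N)^{3/4}\,u(x)/\pi(x),\qquad 1\le s\le N/4 .$$

*Proof.* Let $\Omega(t)$ be the oscillation of $u/\pi$ on $B(x,t)$, and put $H=\Phi_u/\Phi$. For large $t\le N$, Lemma 3.5(b) shows that (6) holds on $B(x,t/10)$ with $M=C\Omega(t)(d/t)^\kappa$. Apply Lemma 3.7 with outer radius $t/10$, together with (5) and (8). Treating boundary states as in Step 3, we get
$$\Omega(\eta t)\le C(\eta+\zeta(t))\,\Omega(t)$$
for small $\eta$. Fix $\eta$ with $2C\eta\le\eta^{3/4}$. Then $\Omega(\eta t)\le\eta^{3/4}\Omega(t)$ whenever $\zeta(t)\le\eta$, which holds for $C\le t\le c/\varepsilon$. Iterate, and use $\Omega(N/4)\le Cu(x)/\pi(x)$ from Lemma 3.5(a). ∎

## 4 Error bounds on the stationary performance

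From now on, $\pi$ and $\bar\pi$ are probability distributions. With the constant $a=a(\delta)>0$ of Lemma 4.2 below, put
$$w(y)=e^{a\varepsilon|y|},\qquad \|u\|=\sum_yw(y)^{1/2}|u(y)| .$$

**Theorem 4.1.** *Any $R,\bar R\in\mathcal R_s$ are positive recurrent, and*
$$\Big|\log\frac{\bar\pi(y)}{\pi(y)}\Big|\le C\sum_{x\in\partial}\Delta(x)\Big(\varepsilon+\frac1{1+|x-y|}\Big),\qquad y\in S,\tag{10}$$
$$\|\bar\pi-\pi\|\le C\varepsilon\sum_{x\in\partial}e^{-c\varepsilon|x|}\Delta(x).\tag{11}$$
*In particular, the right-hand side of (11) bounds $|\bar{\mathcal F}-\mathcal F|$ whenever $|F|\le w^{1/2}$.*

### 4.1 Moment estimates

**Lemma 4.2.** *There is $a>0$ such that every $R\in\mathcal R_s$ is positive recurrent and, for all $x\in S$, $i\in\{1,2\}$ and $j\ge0$,*
$$\sum_y\pi(y)w(y)\le C,\qquad \sum_y\frac{\pi(y)w(y)}{1+|y-x|}\le C\varepsilon,\qquad \sum_{y:\,y_i=j}\pi(y)w(y)\le C\varepsilon .$$

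*Proof.* Put $\hat m=m/\varepsilon$. By symmetry, assume $\hat m_2\le-\delta$. The vector $n=(-\hat m_2,\hat m_1)$ is orthogonal to $m$. By (B1), $n\cdot m(x)\le-\delta$ on $S_1$ and $n\cdot m(x)\ge\delta$ on $S_2$. Define
$$\alpha=n-\tfrac\delta4\hat m,\qquad \beta=\begin{cases}-n-\frac\delta4\hat m,&\hat m_1\le-\delta^2/4,\\ (-6/\delta,\,3),&\text{otherwise.}\end{cases}$$
Direct substitution, using (A2) in the second case, gives:

- $\alpha\cdot m\le-c\varepsilon$ and $\beta\cdot m\le-c\varepsilon$;
- $\alpha\cdot m(x)\le-c$ on $S_1$ and $\beta\cdot m(x)\le-c$ on $S_2$;
- $\alpha_1\ge\beta_1+c$ and $\beta_2\ge\alpha_2+c$.

Both entries of $\alpha+\beta$ in the first case, and of $\alpha+\delta^2\beta/12$ in the second, are at least $c$. Hence $\max(\alpha\cdot y,\beta\cdot y)\ge c|y|$ on $S$.

Let $V(y)=e^{\gamma\varepsilon\alpha\cdot y}+e^{\gamma\varepsilon\beta\cdot y}$, with $\gamma$ small. The generator multiplies the first term by $\gamma\varepsilon\,\alpha\cdot m(y)+O(\gamma^2\varepsilon^2)$, and similarly for the second. The first term dominates on $S_1$, and the second on $S_2$, by a factor $e^{c\varepsilon|y|}$. Therefore
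$$LV\le-c\varepsilon^2V-c\varepsilon V\mathbf 1_\partial+C\varepsilon\mathbf 1_{\partial\cap B(0,C/\varepsilon)} .$$
By Foster's criterion, $R$ is positive recurrent. Also, if $LV\le-f_1+f_2$ with $V,f_1,f_2\ge0$, then $\pi(f_1)\le\pi(f_2)$ [13, Theorem 14.3.7]. Thus
$$\varepsilon^2\pi(V)+\varepsilon\,\pi(V\mathbf 1_\partial)\le C\varepsilon\,\pi(\partial).$$
In particular $\pi$ has a finite mean, so $\sum_y\pi(y)m(y)=0$. By (B2), this gives $\pi(\partial)\le C\varepsilon$, which is trivial if $\varepsilon\ge\delta$. So for some $a>0$,
$$\pi(w^2)\le C,\qquad \pi(w^2\mathbf 1_\partial)\le C\varepsilon .\tag{12}$$

Now let $(\phi,k)$ be either of the pairs
$$\Big(\big(1+\|y-x\|_2^2\big)^{1/2},\ \frac1{1+|y-x|}\Big),\qquad\big(|y_i-j|,\ \mathbf 1_{\{y_i=j\}}\big).$$
The function $\phi$ is Lipschitz. By convexity and (A1), $L\phi\ge ck-C\varepsilon$ on $S_4$.

For $o\in S$, take a cutoff $\chi$ that equals $1$ on $B(o,1/\varepsilon)$, vanishes outside $B(o,2/\varepsilon)$, and has $|\nabla\chi|\le C\varepsilon$ and $|\nabla^2\chi|\le C\varepsilon^2$. Then $f=(\phi-\phi(o))\chi$ satisfies
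$$Lf\ge ck\chi-C(\varepsilon+\mathbf 1_\partial)\mathbf 1_{B(o,3/\varepsilon)} .$$
Since $\pi(Lf)=0$, (12) gives $\pi(k\chi)\le C\varepsilon\,w(o)^{-2}$. Multiplying by $w(o)$ and summing over a grid of mesh $1/\varepsilon$ proves the last two claims. ∎

### 4.2 Derivation of the error bound

*Proof of Theorem 4.1.* Suppose first that the walks differ only at $x$. Put $\Delta=\Delta(x)$, $t=\varepsilon|x|$ and $g=\bar\pi/\pi$. Since $\pi(g)=1$, Proposition 3.8 gives $g\asymp1$.

Let $\lambda$ be a value of $g$ outside $B(x,1/\varepsilon)$. Then $|g(y)-\lambda|\le C\Delta(\varepsilon+1/(1+|y-x|))$. Averaging with Lemma 4.2 gives $|1-\lambda|\le C\Delta\varepsilon$. Hence
$$|g(y)-1|\le C\Delta\Big(\varepsilon+\frac1{1+|y-x|}\Big).\tag{13}$$
This proves (10). By Lemma 4.2, it also proves (11) when $t$ is bounded.

Let $t$ be large. Take a cutoff $\chi$ that equals $1$ on $B(0,|x|/2)$ and vanishes outside $B(0,|x|/2+1/\varepsilon)$, with differences as above. On its support, both $\pi$ and $\bar\pi$ are balanced for $R$. Expanding the square therefore gives
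$$\sum_{y,e}\pi(y)q_e(y)\chi(y+e)\big(g(y+e)-g(y)\big)^2=\sum_y\pi(y)\big(g(y)-1\big)^2L\chi(y).$$
Where $L\chi\ne0$, we have $|g-1|\le C\Delta\varepsilon$, $|L\chi|\le C(\varepsilon^2+\varepsilon\mathbf 1_\partial)$ and $w\ge ce^{at/2}$. By Lemma 4.2, the left-hand side is thus at most $C\Delta^2\varepsilon^4e^{-at/2}$.

Let $k=\theta t$ with $\theta$ small, and consider the square
$$Q=\{y:\lfloor e^{-k}/\varepsilon\rfloor\le y_1,y_2\le k/\varepsilon\}.$$
Lemma 4.2 gives $\pi(S\setminus Q)\le Ce^{-ck}$. Any two states of $Q$ are joined by $O(k)$ applications of (1), so $\max_Q\pi\le e^{Ck}\min_Q\pi$.

Let $g_Q$ be the unweighted mean of $g$ on $Q$. Use the Poincaré inequality for a square, and (A3) to express lattice differences through transitions. This gives
$$\sum_{Q}\pi\,(g-g_Q)^2\le Ce^{Ck}(k/\varepsilon)^2\,\Delta^2\varepsilon^4e^{-at/2}\le C\Delta^2\varepsilon^2e^{-ct},$$
once $\theta$ is small enough.

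We now bound $\sum\pi w^{1/2}|g-g_Q|$ in three regions.

- On $Q$, the Cauchy–Schwarz inequality gives $C\Delta\varepsilon e^{-ct}$.
- Outside $Q\cup B(x,1/\varepsilon)$, (13) gives $|g-g_Q|\le C\Delta\varepsilon$. The sum is at most $C\Delta\varepsilon\,\pi(S\setminus Q)^{1/2}$.
- On $B(x,1/\varepsilon)$ we have $w^{1/2}\le Ce^{-at/2}w$. By (13) and Lemma 4.2, the sum is at most $C\Delta\varepsilon e^{-at/2}$.

The total is at most $C\Delta\varepsilon e^{-ct}$. Since $|g_Q-1|\le\sum\pi|g-g_Q|$, this proves (11) for one state.

In general, enumerate $\partial$. Let $R_j\in\mathcal R_s$ use the rates of $\bar R$ at the first $j$ states and those of $R$ elsewhere. By Lemma 4.2, the stationary distributions $\pi_j$ are tight. Each limit point is balanced for $\bar R$, so $\pi_j\to\bar\pi$. Add the one-state bounds and use Fatou's lemma. ∎

## 5 Random boundary rates

Let the rate vectors $q(x)$, $x\in S_1\cup S_2$, be independent, with one common law on $S_1$ and another on $S_2$. The rates at the origin are fixed. Assume that every choice of rate vectors from the supports of these laws gives a walk in $\mathcal R_s$. The stationary distribution $\pi$ is now random, and $\mathbb E$ denotes the expectation over the rates.

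**Theorem 5.1.** *There is a deterministic walk $R^*\in\mathcal R_s$, homogeneous on each axis, whose stationary distribution satisfies*
$$\mathbb E\|\pi-\pi^*\|\le C\sqrt\varepsilon .$$
*Its rates on $S_i$ can be taken to be $\mathbb E[\pi(x)q(x)]/\mathbb E\pi(x)$, where $x\in S_i$ and $|x|=\lceil1/\varepsilon\rceil$.*

Two standard inequalities for a function $Z$ of independent variables are used [4]. Let $Z^{(k)}$ be obtained by resampling the $k$-th variable. The Efron–Stein inequality states that $\operatorname{Var}Z\le\frac12\sum_k\mathbb E(Z-Z^{(k)})^2$. If $|Z-Z^{(k)}|\le c_k$, the bounded differences inequality states that $\mathbb Ee^{s(Z-\mathbb EZ)}\le\exp(s^2\sum_kc_k^2/8)$.

*Proof. Step 1: fluctuations.* Put $\varrho=w^{1/2}\min(1,\varepsilon d)^{1/2}$. Let $g_x\pi$ be the stationary distribution after resampling $q(x)$. For $|y-x|>1/\varepsilon$, bound one factor of $(g_x(y)-1)^2$ by (13) and the other by (11). For $|y-x|\le1/\varepsilon$, use (13) twice, together with $\sum_{x\in\partial}(1+|y-x|)^{-2}\le C/d(y)$. Lemma 4.2 then gives
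$$\sum_{x}\sum_y\varrho\,\pi\,(g_x-1)^2\le C\varepsilon^2\sum_{x\in\partial}e^{-c\varepsilon|x|}+C\sum_{j\le2/\varepsilon}\frac{(\varepsilon j)^{1/2}}j\,\varepsilon\le C\varepsilon .$$
By the Efron–Stein inequality, $\sum_y\varrho(y)\operatorname{Var}\sqrt{\pi(y)}\le C\varepsilon$.

Lemma 4.2 also gives $\sum\pi w/\varrho\le C$. Let $\pi'$ be an independent copy of $\pi$. Factor $\pi-\pi'$ as $(\sqrt\pi-\sqrt{\pi'})(\sqrt\pi+\sqrt{\pi'})$ and apply the Cauchy–Schwarz inequality. This yields
$$\mathbb E\|\pi-\mathbb E\pi\|\le\mathbb E\|\pi-\pi'\|\le C\sqrt\varepsilon .$$

*Step 2: the averaged walk.* Take expectations in the balance equations. They show that $\mathbb E\pi$ is the stationary distribution of the inhomogeneous walk with rates
$$\tilde q(x)=\frac{\mathbb E[\pi(x)q(x)]}{\mathbb E\pi(x)} .$$
By convexity, this walk and $R^*$ belong to $\mathcal R_s$. We claim that for $x,x'$ on the same axis,
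$$|\tilde q(x)-\tilde q(x')|\le C\min(|x|,|x'|,1/\varepsilon)^{-1/2}.\tag{14}$$
Given this claim, (11) finishes the proof, since
$$\|\mathbb E\pi-\pi^*\|\le C\varepsilon\sum_{n\ge1}e^{-c\varepsilon n}\min(n,1/\varepsilon)^{-1/2}\le C\sqrt\varepsilon .$$

*Step 3: proof of (14).* Let $x,x'\in S_1$ and $r=\lfloor\min(|x|,|x'|,1/\varepsilon)/20\rfloor$. We may take $r$ large. Conditioning on the rates outside $B(x,10r)$ writes $\tilde q(x)$ as an average of ratios in which only the rates inside this box are random. The same holds at $x'$. It suffices to compare one ratio of each kind.

So fix the outer rates for each of the two boxes, and place the same random rates $\xi=(\xi_k)_{|k|\le10r}$ in both. Translate the second system so that $x'$ coincides with $x$. Call the two stationary distributions $\pi$ and $\pi'$, and put
$$X(\xi)=\log\pi(x),\qquad X'(\xi)=\log\pi'(x).$$
Change $\xi_k$, the rates at $z=x+ke_1$, and call the new distributions $g\pi$ and $g'\pi'$. By (13), $X$ and $X'$ change by at most $C/(1+|k|)$. We show that
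$$|\log g(x)-\log g'(x)|\le Cr^{-3/4}(1+|k|)^{-1/4}.\tag{15}$$

This is clear for $|k|>r$. For $|k|\le r$, put $s=\pi(z)/\pi'(z)$. The function $\pi-s\pi'$ is balanced on $B(x,8r)$ for the old rates and vanishes at $z$. It is therefore also balanced there for the new rates. Hence so is
$$u=(g-1)\pi-s(g'-1)\pi' .$$
By Lemma 3.5(a), $s\pi'\asymp\pi$ on $B(x,2r)$. On the sphere of radius $2r$, (13) then gives $|u|\le Cg\pi/r$. By comparison, the same bound holds at $x$. With Lemma 3.9 we obtain
$$|g(x)-g'(x)|\le\frac{|u(x)|}{\pi(x)}+\Big|\frac{s\pi'(x)}{\pi(x)}-1\Big|\,|g'(x)-1|\le\frac Cr+\frac{C(|k|/r)^{3/4}}{1+|k|}.$$
This proves (15).

By (15) and the Efron–Stein inequality, $\operatorname{Var}(X-X')\le C/r$. Put $Y=e^{X-\mathbb EX}$ and $Y'=e^{X'-\mathbb EX'}$. Both have mean at least $1$. By the bounded differences inequality, both have second moment at most $C$. Thus
$$\mathbb E|Y-Y'|\le\mathbb E\big[(Y+Y')\,|\log Y-\log Y'|\big]\le Cr^{-1/2}.$$
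The two ratios are $\mathbb E[Y\xi_0]/\mathbb EY$ and $\mathbb E[Y'\xi_0]/\mathbb EY'$, so they differ by at most $Cr^{-1/2}$. The vertical axis is symmetric. ∎

## 6 Examples

### 6.1 Random walk with joint departures

In the example of [1, 10], two queues each have arrival rate $\lambda$ and are served jointly at rate $\mu>\lambda$, with $2\lambda+\mu=1$. Here $\varepsilon=\mu-\lambda$. When the other queue is empty, let queue $i$ be served at a rate $\mu_i(n)$ that depends on its length $n$.

Fix $\delta\le1/7$, and suppose that $\lambda\ge\delta$ and $\mu_i(n)\in[\delta,\mu]$. Conditions (A1)–(A3) hold with $\mathcal E$ the set of all transitions of the model. The two expressions in (B1) equal $-\varepsilon\mu_i(n)$, and (B2) holds with $v=(1,1)$.

For $\mu_i\equiv\mu/2$, the stationary distribution is $(1-\rho)^2\rho^{y_1+y_2}$, where $\rho^2+\rho=2\lambda/\mu$ [1]. Theorem 4.1, applied to $F(y)=\varepsilon y_1$, gives
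$$\Big|\sum_yy_1\pi(y)-\frac\rho{1-\rho}\Big|\le C\sum_{n\ge1}e^{-c\varepsilon n}\Big(\big|\mu_1(n)-\tfrac\mu2\big|+\big|\mu_2(n)-\tfrac\mu2\big|\Big).$$
The same constants serve for all such service rates, uniformly as $\lambda/\mu\uparrow1$.

### 6.2 Optimality of the bounds

**The term $1/r$.** Give every horizontal and vertical transition in $S$ the rate $1/5$. Then $\varepsilon=0$, the walk is recurrent, and $\pi\equiv1$. Add $\Delta\le1/10$ to the rate from $x\in S_1$ to $x+e_1$.

The potential kernel of the simple walk on $\mathbb Z^2$ is $c_1\log\|y\|_2+c_2+O(|y|^{-2})$ with $c_1>0$ [12, Theorem 4.4.4]. Let $A(z,\cdot)$ be the sum of four such kernels, centred at $z$ and at its images under reflection in the lines $y_i=-1/2$. Then
$$\bar\pi-\tfrac54\Delta\,\bar\pi(x)\big(A(x,\cdot)-A(x+e_1,\cdot)\big)$$
is bounded and harmonic, and hence constant. For $r$ and $|x|/r$ large, this gives
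$$\log\bar\pi(x+re_1)-\log\bar\pi(x-re_1)\ge c\Delta/r .$$

**The factor $\varepsilon$.** Take two independent M/M/1 queues with $\mu=1/5$ and $1/6\le\lambda<\mu$. Add $\Delta\le1/10$ to the rate from $x=(k,0)$ to $x+e_1$. Both walks lie in $\mathcal R_s$ with $\delta=1/10$. Let $p$ and $\bar p$ be the laws of the first coordinate. Then
$$\mu\,\bar p(n+1)=\lambda\,\bar p(n)+\Delta\,\bar\pi(x)\mathbf 1_{\{n=k\}} .$$
So $\bar p/p$ is constant on $\{n\le k\}$ and on $\{n>k\}$. Since $\bar\pi\asymp\pi$, the two constants have ratio at least $1+c\Delta\varepsilon$.

Hence the term $\varepsilon$ in Theorem 3.1 is needed at arbitrarily large distances from $x$. Moreover, for $k\ge1/\varepsilon$,
$$\sum_y|\bar\pi(y)-\pi(y)|\ge c\Delta\varepsilon e^{-C\varepsilon k}.$$
This matches (11) up to the values of the constants.

**The rate $\sqrt\varepsilon$.** In the same model, add $\xi_n/10$ to the rate from $(n,0)$ to $(n+1,0)$ for every $n\ge1$, where $\xi_n\in\{0,1\}$. Multiplying the cut equations by $n+1$ and summing gives
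$$\varepsilon\sum_yy_1\pi(y)=\lambda+\tfrac1{10}\sum_{n\ge1}\xi_n(n+1)\pi(n,0).$$
The extra arrivals leave the second queue unchanged and can only lengthen the first. So for $\xi\equiv1$, the last sum is at least $\lambda/\mu$.

Let $Z(\xi)$ be the stationary mean of $\min(\varepsilon y_1,K)$. By Lemma 4.2, $Z(\mathbf 1)-Z(\mathbf 0)\ge c$ for a large constant $K$. By (11), the effect $D_nZ$ of switching $\xi_n$ from $0$ to $1$ satisfies $|D_nZ|\le C\varepsilon e^{-c\varepsilon n}$.

Now let the $\xi_n$ be independent with mean $\vartheta$. The derivative of $\mathbb EZ$ in $\vartheta$ is $\sum_n\mathbb ED_nZ$, which is bounded by $C$. It is therefore at least $c$ for some $\vartheta\in[c,1-c]$. At least half of this sum comes from $n\le C/\varepsilon$. The Bessel and Cauchy–Schwarz inequalities give
$$\operatorname{Var}Z\ge\vartheta(1-\vartheta)\sum_n(\mathbb ED_nZ)^2\ge c\varepsilon .$$
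By the bounded differences inequality, the fourth central moment of $Z$ is at most $C\varepsilon^2$. Hölder's inequality then gives $\mathbb E|Z-\mathbb EZ|\ge c\sqrt\varepsilon$. For this law of the rates, every deterministic distribution $\pi^*$ therefore satisfies $\mathbb E\sum_y|\pi(y)-\pi^*(y)|\ge c\sqrt\varepsilon$.

## 7 Discussion

Under the conditions of Section 2, a single boundary state affects a bounded reward by at most a constant times $\varepsilon$, whatever the rates at the other boundary states are. The error of an inhomogeneous perturbation is therefore controlled by an exponentially weighted average of $\Delta$ on the scale $1/\varepsilon$. This applies to the walks constructed in [1] whenever they and the original walk lie in a common class $\mathcal R_s$. It also suggests choosing the geometric terms so as to minimize that average.

The results determine the order of the error. The constants have not been computed, and numerical certificates would require explicit values for them. The proofs use planarity, nearest-neighbour transitions and common interior rates. Whether a similar bound holds in higher-dimensional orthants is left open.

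## References

[1] X. Bai and J. Goseling. Inhomogeneous perturbation and error bounds for the stationary performance of random walks in the quarter plane. arXiv:1708.09272, 2017.

[2] X. Bai and J. Goseling. Bounds on the bias terms for the Markov reward approach. arXiv:1901.00677, 2019.

[3] P. Bauman. Positive solutions of elliptic equations in nondivergence form and their adjoints. *Arkiv för Matematik*, 22:153–173, 1984.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] K. Burdzy, Z.-Q. Chen, D. Marshall and K. Ramanan. Obliquely reflected Brownian motion in non-smooth planar domains. arXiv:1512.02323, 2015.

[6] Y. Chen, R. J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218, 2015.

[7] S. Choi and I. Kim. Homogenization of oblique boundary value problems. arXiv:1911.06909, 2019.

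[8] G. Fayolle, V. A. Malyshev and M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[9] W. M. Feldman, I. Kim and P. E. Souganidis. Quantitative homogenization of elliptic PDE with random oscillatory boundary data. arXiv:1408.0254, 2014.

[10] J. Goseling, R. J. Boucherie and J.-K. van Ommeren. A linear programming approach to error bounds for random walks in the quarter-plane. *Kybernetika*, 52(5):757–784, 2016.

[11] J. M. Harrison, H. J. Landau and L. A. Shepp. The stationary distribution of reflected Brownian motion in a planar region. *Annals of Probability*, 13:744–757, 1985.

[12] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[13] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[14] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

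[15] H. Tanaka. Homogenization of diffusion processes with boundary conditions. In *Stochastic Analysis and Applications*. Dekker, 1984.

[16] L. M. Taylor and R. J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant. *Probability Theory and Related Fields*, 96:283–317, 1993.

[17] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36:917–941, 2015.

[18] N. M. van Dijk. Error bounds and comparison results: the Markov reward approach for queueing networks. In *Queueing Networks: A Fundamental Approach*. Springer, 2011.
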